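# On the Number of Evaluations Needed by Stable Derivative-Free Dynamics for Non-Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Unconstrained non-monotone variational inequalities (NMVIs) with a bounded and uniformly nonsingular Jacobian can be solved in fixed time by a dynamic that uses the transposed Jacobian. The continuous Korpelevich dynamic uses only two values of the mapping, but it needs a monotonicity-type assumption. We ask whether the two advantages can be combined. We consider continuous autonomous dynamics, on a closed convex state space of any finite dimension, whose right-hand side evaluates the mapping at $k$ continuously chosen points.

For unconstrained affine problems in $\mathbb R^m$ with a unitary linear part, we determine, up to an additive $3$, the least $k$ for which the solution can be the output of a globally asymptotically, exponentially, or fixed-time stable equilibrium. It is the largest $\nu$ with $(1-J)^\nu\ne0$, where $J$ is the class of the $J$-homomorphism in the stable cohomotopy of $U(\lfloor m/2\rfloor)$. We prove that $(1-o(1))\sqrt{m/2}\le\nu\le m/2$, so no bounded number of evaluations works in all dimensions. The exact growth of $\nu$ is left open.

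The lower bound persists on every closed convex constraint set with nonempty interior, for smooth mappings with a unique solution and a nearly orthogonal Jacobian. In contrast, if the auxiliary state may stop anywhere, four evaluations give fixed-time convergence for all Lipschitz NMVIs with a unique solution and a global error bound, provided the constants are known.

## 1 Introduction

A common way to solve a variational inequality (VI) is to design a differential equation for which the solution is a stable equilibrium. Rescaling the right-hand side can then upgrade exponential stability to fixed-time stability, in which the settling time is bounded over all initial states [2, 3, 4]. The main design question is which information about the mapping $F$ is needed to obtain stability in the first place.

Arefizadeh, Garg and Nedić [1] recently proposed two designs for NMVIs. In the unconstrained case they rescale $\dot x=-\nabla F(x)^\top F(x)$. This works under an error bound and a lower bound on the singular values of the Jacobian, with no monotonicity. In the constrained case they rescale a continuous version of the Korpelevich method [5], which has one auxiliary vector $y$ and uses only $F(x)$ and $F(y)$. For that design they assume a relaxed form of quasi-strong monotonicity, and they leave weaker conditions to future work. It is natural to ask whether a richer dynamic of Korpelevich type, with more auxiliary states and a few more evaluations, can handle the mappings covered by the first design.

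A related question arose in price adjustment. After Smale's global Newton process [6], Saari and Simon [7] showed that universally effective mechanisms of the form $\dot x=M(F(x),\nabla F(x))$ need essentially the whole Jacobian. Such mechanisms have no memory. With auxiliary states, counting information gives no obstruction, because a trajectory evaluates $F$ at infinitely many points and can store the Jacobian that it learns. Extremum seeking exploits this freedom [8].

Topological obstructions to stabilizing a given control system are well known [9, 10, 11]. The obstruction here is of a different kind, since it concerns a family of problems that are individually trivial and all have degree one. It involves the $J$-homomorphism, which also appears in multiparameter bifurcation theory [12]. Our contributions are the following.

(1) *Unconstrained NMVI.* Let $n=\lfloor m/2\rfloor$. For the mappings $F(x)=Ax-b$ with $A\in U(n)$, every continuous autonomous derivative-free dynamic that makes the solution the output of a globally asymptotically stable equilibrium needs at least $\nu(n)$ evaluations (Theorem 1). The invariant $\nu(n)$ is at least $(1-o(1))\sqrt n$ (Theorem 2). Conversely, $\nu(n)+3$ evaluations give exponential and fixed-time stability on this class (Theorem 3).

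(2) *Constrained NMVI.* The lower bound holds on every closed convex set with nonempty interior, for smooth, uniquely solvable problems with a nearly orthogonal Jacobian (Theorem 4). In particular, the point $(x^*,x^*)$ of the Korpelevich state space $K\times K$ cannot be stabilized with a number of evaluations that is independent of $m$. The set $\{x^*\}\times K$ can be made fixed-time stable with four evaluations, under uniqueness, Lipschitz continuity and an error bound with known constants (Theorem 5).

(3) *Alternative conditions on the dynamic.* If the state space is compact and convex, exactly $m$ evaluations are needed for orthogonal affine equations with a solution in the unit ball (Proposition 2).

The lower bound uses Miller's stable splitting of $U(n)$ [13]. Viewing his filtration as a filtration by polynomial degree goes back to work on orthogonal calculus; see Arone [14]. The calculation behind Theorem 2 belongs to the study of iterated complex transfers [15, 16]. We include a proof of the case that we need and claim no novelty for its method. To our knowledge, the connection with evaluation counts of dynamics is new.

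Section 2 fixes the model and collects the tools. Sections 3 and 4 treat unconstrained and constrained problems. Section 5 examines other assumptions, and Section 6 lists what remains open.

## 2 Problem Statement and Preliminaries

*Notations*: The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The projection on a closed convex set $X$ is $\Pi_X$. Throughout, $m\ge2$ and $n=\lfloor m/2\rfloor$. The unitary group $U(n)$ acts on $\mathbb R^m=\mathbb C^n\oplus\mathbb R^{m-2n}$, trivially on the second summand.

For a closed convex set $K\subseteq\mathbb R^m$, the problem VI$(K,F)$ asks for $x^*\in K$ such that $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$. Its solutions are the zeros of $F^{\rm nat}(x)=x-\Pi_K[x-F(x)]$ [17, Proposition 1.5.8].

**Definition 1. Dynamic with $k$ evaluations:** Such a dynamic consists of a nonempty closed convex state space $Z\subseteq\mathbb R^N$, with $N$ arbitrary, and continuous maps
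$$\hat x:Z\to\mathbb R^m,\qquad x_i:Z\times(\mathbb R^m)^{i-1}\to K\quad(1\le i\le k),\qquad \Phi:Z\times(\mathbb R^m)^k\to\mathbb R^N,$$
none of which depends on $F$. Applied to $F$, it is the system
$$\dot z=\Phi(z,a_1,\dots,a_k),\qquad a_i=F\big(x_i(z,a_1,\dots,a_{i-1})\big),\tag{1}$$
with output $\hat x(z)$.

As in [1], we require that, for each $F$ under consideration, every initial state gives a unique solution in $Z$ for all $t\ge0$. Solutions then depend continuously on the initial state and on parameters of $F$. The Korpelevich dynamic
$$\dot y=\Pi_K[x-\alpha F(x)]-y,\qquad \dot x=\Pi_K[x-\alpha F(y)]-x$$
has $Z=K\times K$ and $k=2$. Nested evaluations, momentum and stored matrices also fit the definition.

Our basic unconstrained class is
$$\mathcal U=\{F(x)=Ax-b\mid A\in U(n),\ b\in\mathbb R^m\}.$$
It satisfies the unconstrained assumptions of [1] with all constants equal to one.

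**Remark 1.** For the class $\mathcal U$, it is enough that each query and the right-hand side are continuous in $(z,A,b)$ and are determined by $z$ and the earlier answers. Indeed, for $i\ge1$ the map $(z,A,b)\mapsto(z,a_1,\dots,a_i)$ is proper. The induced functions are therefore continuous on its closed image, and they extend by Tietze's theorem.

**Definition 2. Stability:** A closed set $M$ of equilibria is *globally asymptotically stable* (GAS) if it is Lyapunov stable and attracts every trajectory. It is *globally exponentially stable* (GES) if there are $\beta_1,\beta_2>0$ such that ${\rm dist}(z(t),M)\le\beta_1e^{-\beta_2t}{\rm dist}(z(0),M)$ along every trajectory. It is *fixed-time stable* (FxTS) if it is Lyapunov stable and all trajectories reach it within a common finite time.

**Definition 3. Dissipative solver:** A dynamic is a dissipative solver for $\mathcal U$ if

1. $\hat x(z(t))\to A^{-1}b$ for every $F\in\mathcal U$ and every initial state, and
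2. there is $\rho$ such that $\limsup_{t\to\infty}\|z(t)\|\le\rho$ for every $F\in\mathcal U$ with $\|b\|\le1$ and every initial state.

Next, we recall the index of a family of equations [18, 19]. For a finite complex $P$, let $\pi_s^0(P)$ be its stable cohomotopy ring, which is commutative. Let $D\subset\mathbb R^N$ be a compact convex body, and let $g_\lambda:D\to\mathbb R^N$, $\lambda\in P$, be a continuous family with no zeros on $\partial D$. The maps $g_\lambda/\|g_\lambda\|$ on $\partial D$ form a family of self-maps of a sphere. Its stable class is the index ${\rm ind}(g)\in\pi_s^0(P)$.

The index is invariant under homotopies without boundary zeros, multiplicative under direct products, and equal to $1$ for the identity. More generally, let $\xi$ and $\xi'$ be vector bundles over $P$. A fibrewise map from an open subset of $\xi$ to $\xi'$ with a compact zero set has an index in the stable cohomotopy of the Thom spectrum $P^{\xi-\xi'}$. This index is invariant under homotopies with a compact total zero set, and it vanishes when there are no zeros.

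**Definition 4. The invariant $\nu(n)$:** Let $J\in\pi_s^0(U(n))$ be the index of the family $x\mapsto Ax$. We set
$$\nu(n)=\max\{j\ge0\mid(1-J)^j\ne0\}.$$

The class $J$ is a unit, and $J^{-1}$ is the index of $x\mapsto A^{-1}x$. Lemma 5 below shows that $\nu(n)\le n$.

The next three lemmas are versions of standard facts. Lemma 2 is a parametrized form of the index theorem for stable equilibria [20], and Lemma 3 is a variant of the scaling results in [1, 4]. The proofs are in Appendix A.

**Lemma 1.** *Let $\phi_t^\lambda$ be a jointly continuous family of semiflows on $Z$, with $\lambda$ in a compact metric space.*

*(a) If each semiflow has a GAS equilibrium $z_\lambda$, then $z_\lambda$ is continuous in $\lambda$. Moreover, $\phi_t^\lambda(z)\to z_\lambda$ uniformly in $\lambda$ and in $z$ on bounded sets.*

*(b) If $\limsup_t\|\phi_t^\lambda(z)\|\le\rho$ for all $\lambda$ and $z$, then there is a ball that every bounded set enters, and never leaves, after a time independent of $\lambda$.*

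**Lemma 2.** *Let $f_\lambda$, $\lambda\in P$, be a continuous family of vector fields on $Z$, and let $D\subset\mathbb R^N$ be a closed ball. Suppose that the trajectories $\phi_t^\lambda$ starting in $\Pi_Z(D)$ stay in $Z$ and are jointly continuous. Assume that $Z\cap\partial D$ contains no equilibrium or periodic point, and that $\phi_T^\lambda(\Pi_Z(D))\subset{\rm int}\,D$ for some $T\ge1$ and all $\lambda$. Then the zeros in $D$ of*
$$g_\lambda(z)=z-\Pi_Zz-f_\lambda(\Pi_Zz)\tag{2}$$
*are equilibria, and ${\rm ind}(g)=1$.*

**Lemma 3.** *Let $M$ be GES for $\dot z=f(z)$. Let $f$ and a scalar function $s$ be continuous, and locally Lipschitz outside $M$. Suppose that, for some $c\ge1$,*
$$\|f(z)\|\le c\,{\rm dist}(z,M),\qquad c^{-1}{\rm dist}(z,M)\le s(z)\le c\,{\rm dist}(z,M).$$
*Then the field $(s^{-1/2}+s^{1/2})f$, extended by zero on $M$, is continuous and has unique forward solutions. For this field $M$ is GES and FxTS, with a settling time bounded in terms of $c,\beta_1,\beta_2$.*

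## 3 Unconstrained VI

### 3.1 Lower Bound

A stable dynamic inverts $A$, so it represents the class $J^{-1}$ using only $k$ products with $A$. We will show that classes represented in this way behave like polynomials of degree $k$: they are determined by their restriction to
$$R_k=\{A\in U(n)\mid{\rm rank}_{\mathbb C}(A-I)\le k\}.$$
This forces the geometric series for $J^{-1}$ to terminate.

**Definition 5. Local class:** A class in $\pi_s^0(U(n))$ is *$k$-local* if it is the index of a family
$$w\mapsto\varphi(w,AX(w))$$
on a compact convex body $\Omega\subset\mathbb R^d$, where $X:\Omega\to\mathbb R^{m\times k}$ and $\varphi:\Omega\times\mathbb R^{m\times k}\to\mathbb R^d$ are continuous.

For example, $1,J,\dots,J^k$ are $k$-local.

**Lemma 4.** *Let $D\subset\mathbb R^N$ be a closed ball. Let $g(z;A,b)\in\mathbb R^N$, for $z\in D$, $A\in U(n)$ and $\|b\|\le\beta$, be computed by continuous operations from $(z,b)$ and at most $k$ successive products of $A$ with vectors. Suppose that*

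1. *$g$ has no zeros with $z\in\partial D$, and the family $g(\cdot\,;A,0)$ has index $1$;*
2. *some continuous $o:D\to\mathbb R^m$ satisfies $o(z)=A^{-1}b$ whenever $g(z;A,b)=0$.*

*Then $J^{-1}$ is $k$-local.*

*Proof.* Treat $b$ as an unknown. Put $w=(z,b)$ and
$$G_A(w)=\big(g(z;A,b),\,o(z)\big).$$
Every zero has $b=0$ and $z\in{\rm int}\,D$. Moving the second component linearly to $A^{-1}b$ does not change the zeros. The homotopy $(g(z;A,sb),A^{-1}b)$ does not change them either. Hence ${\rm ind}(G)=1\cdot J^{-1}$.

It remains to remove the nesting of the products. Write them as $\bar v_i=AX_i(w,\bar v_1,\dots,\bar v_{i-1})$, and write $G_A(w)=\tilde G(w,\bar v)$. Introduce unknowns $v=(v_1,\dots,v_k)$ in a ball centered at $0$ whose interior contains all values of $\bar v$. Consider the family
$$\Big(\tilde G(w,v),\ \big(v_i-AX_i(w,v_1,\dots,v_{i-1})\big)_{i\le k}\Big),$$
which has the form required in Definition 5.

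Replace $v$ by $(1-s)v+s\bar v$ inside $\tilde G$ and inside each $X_i$. For every $s$, induction on $i$ shows that the last $k$ blocks vanish exactly when $v=\bar v$. So the zeros do not change, and we arrive at $(G_A(w),v-\bar v)$. Shrinking $\bar v$ to zero shows that the index is ${\rm ind}(G)$. ∎

**Lemma 5.** *The class $(1-J)^{k+1}$ restricts to zero on $R_k$. In particular, $\nu(n)\le n$.*

*Proof.* Choose distinct unit complex numbers $\omega_0,\dots,\omega_k$, all different from $1$. The open set $O_l\subset U(n)$ of matrices without the eigenvalue $\omega_l$ contains $I$, and it is contractible by the Cayley transform. Thus $1-J$ vanishes on $O_l$.

A matrix in $R_k$ has at most $k$ eigenvalues different from $1$, so these sets cover $R_k$. A product of $k+1$ classes that vanish on the respective members of an open cover is zero. Finally, $R_n=U(n)$. ∎

**Proposition 1.** *If an integer combination of $k$-local classes vanishes on $R_k$, then it vanishes on $U(n)$.*

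*Proof.* We first recall Miller's splitting [13]. Over the Grassmannian of complex $j$-planes $V\subset\mathbb C^n$ we have
$${\rm End}(V)={\rm Herm}(V)\oplus\mathfrak u(V),$$
where the summands are the Hermitian and skew-Hermitian endomorphisms. Let $T_j$ be the Thom space of $\mathfrak u(V)$.

A matrix in $R_j\setminus R_{j-1}$ is uniquely of the form $U\oplus I$, with $U\in U(V)$ and $U-I$ invertible. The Cayley transform therefore identifies $R_j/R_{j-1}$ with $T_j$.

Polar decomposition identifies the open set ${\rm GL}(V)\subset{\rm End}(V)$ with $U(V)\times{\rm Herm}(V)$. Collapse onto this open set in each fibre, desuspend by ${\rm Herm}(V)$, and apply $U\mapsto U\oplus I$. The result is a stable map
$$\sigma_j:T_j\to(R_j)_+.$$
Its composite with the quotient map $(R_j)_+\to T_j$ collapses each fibre sphere onto an open cell. The composite has fibrewise degree $\pm1$, so it is a stable equivalence.

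*Claim: $\sigma_j^*u=0$ whenever $u$ is $k$-local and $j>k$.*

Let $\varphi$, $X$ and $\Omega$ represent $u$. By the construction of $\sigma_j$, the class $\sigma_j^*u$ is the index of the fibrewise map
$$(M,w)\mapsto\big(M^*M-I,\ \varphi(w,(M\oplus I)X(w))\big)$$
from ${\rm End}(V)\times{\rm int}\,\Omega$ to ${\rm Herm}(V)\times\mathbb R^d$. Here we may write $M$ in place of its unitary polar factor, since the two agree wherever the first component vanishes.

Let $Y:\mathbb C^k\to V$ be the linear map whose columns are the projections of the columns of $X(w)$ on $V$. For $\varepsilon>0$ put
$$H=\varepsilon(\varepsilon I+YY^*)^{-1}.$$
The operator $H$ is positive and continuous in $(V,w)$, and $0\preceq Y^*HY\preceq\varepsilon I$. Since $j>k$, the operator $YY^*$ is singular, so $H$ has the eigenvalue $1$. Consider the homotopy
$$\big(M^*M-I+sH,\ \varphi(w,(M\oplus I)X(w))\big),\qquad0\le s\le2.\tag{3}$$
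At a zero of (3), $M$ is a contraction and
$$0\preceq Y^*Y-(MY)^*(MY)\preceq2\varepsilon I.$$

For small $\varepsilon$, no zero has $w\in\partial\Omega$. Otherwise, letting $\varepsilon\to0$ and using compactness, we find $V$, $M$ and $w\in\partial\Omega$ such that $\varphi(w,(M\oplus I)X(w))=0$ and $M$ is isometric on the range of $Y$. Some $U\in U(V)$ agrees with $M$ on that range. Then $\varphi(w,(U\oplus I)X(w))=0$, although the family representing $u$ has no boundary zeros.

Thus (3) has a compact zero set in the interior, and it preserves the index. At $s=2$ it has no zeros, because $I-2H$ has a negative eigenvalue. This proves the claim, which extends to integer combinations by additivity.

Now suppose that such a combination $u$ vanishes on $R_{j-1}$, where $j>k$. By exactness, $u|_{R_j}$ is pulled back from a class $u'$ on $T_j$. The claim and the stable equivalence above give $u'=0$. Induction up to $j=n$ completes the proof. ∎

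**Theorem 1.** *Every dissipative solver for $\mathcal U$ uses $k\ge\nu(n)$ evaluations. In particular, this holds for every dynamic of Definition 1 that has, for each $F\in\mathcal U$, a GAS equilibrium whose output is the solution.*

*Proof.* A dynamic of the second kind is a dissipative solver by Lemma 1(a). So it suffices to prove the first statement.

For $\|b\|\le1$, all equilibria and periodic points have norm at most $\rho$. By Lemma 1(b), a sufficiently large ball $D$ satisfies the assumptions of Lemma 2 with $\lambda=(A,b)$. The family (2) then satisfies Lemma 4 with $o(z)=\hat x(\Pi_Zz)$. Hence $J^{-1}$ is $k$-local, and
$$u=J^{-1}-\sum_{i=0}^k(1-J)^i=J^{-1}(1-J)^{k+1}$$
is an integer combination of $k$-local classes. It vanishes on $R_k$ by Lemma 5, so $u=0$ by Proposition 1. Thus $(1-J)^{k+1}=0$, which means that $k\ge\nu(n)$. ∎

### 3.2 Growth of the Invariant

**Theorem 2.** *If $p$ is an odd prime and $n\ge(p-1)^2$, then $\nu(n)\ge p-1$. Consequently, $\nu(n)\ge(\sqrt n-1)/2$ for $n\ge4$, and $\nu(n)\ge(1-o(1))\sqrt n$.*

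*Proof.* The consequences follow from Bertrand's postulate and the prime number theorem. Since $J$ restricts to $J$ under $U(n)\subset U(n+1)$, we may take $n=(p-1)^2$. Put $j=p-1$ and $q=2(p-1)$. Cohomology is reduced and has coefficients in $\mathbb F_p$.

*Step 1: Reduction to a smash power.* Let $Y=\Sigma\mathbb{CP}^{n-1}\to U(n)$ be the standard reflection map [21], and let $\tau:Y\to S^0$ be the stable map obtained by restricting $J-1$.

Under the multiplication map $Y^j\to U(n)$, the class $J$ pulls back to $\prod_i(1+\tau_i)$. Since $Y$ is a suspension, $\tau_i^2=0$. Therefore $(J-1)^j$ pulls back to $j!\,\tau_1\cdots\tau_j$. The smash power $Y^{\wedge j}$ is a stable summand of $Y^j$, and $p$ does not divide $j!$. It is thus enough to show that $\tau^{\wedge j}\ne0$ at the prime $p$.

At $p$, the space $Y$ splits according to the dimensions of its cells modulo $q$ [22]. We restrict $\tau$ to the summand $Y'$ that has one cell in each dimension $iq-1$, $1\le i\le p-1$.

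*Step 2: The cone of $\tau$.* The cone of $\tau$ on $Y$ is the Thom spectrum, normalized to have its bottom cell in dimension zero, of the bundle over $\Sigma Y$ clutched by $Y\to U(n)$. The Chern classes $c_r$ of this bundle generate $H^{2r}(\Sigma Y)$ for $2\le r\le n$.

Let $\iota$ be the Thom class. The Steenrod power $\mathcal P^i\iota$ equals $\iota$ times the $i$-th elementary symmetric function of the $(p-1)$-st powers of the Chern roots. Products vanish on a suspension, so Newton's identities give
$$\mathcal P^i\iota=\pm(p-1)\,c_{i(p-1)}\,\iota\ne0,\qquad1\le i\le p-1.$$
Recall that $(\mathcal P^1)^i=i!\,\mathcal P^i$. Hence the cohomology of the cone $C'$ of $\tau|_{Y'}$ is free of rank one over the Hopf subalgebra
$$\Lambda=\mathbb F_p[\mathcal P^1]/((\mathcal P^1)^p)$$
of the Steenrod algebra $\mathcal A$.

*Step 3: Algebraic nonvanishing.* In the Adams spectral sequence [23, Chapter 2], $\tau|_{Y'}$ is represented by the class $e$ of the extension
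$$0\to H^*(\Sigma Y')\to H^*(C')\to\mathbb F_p\to0.$$
Its $j$-th smash power is represented by the external power
$$e^j\in E_2^{j,j}={\rm Ext}^{j,j}_{\mathcal A}\big(\mathbb F_p,H^*(Y'^{\wedge j})\big).$$

Over $\Lambda$, the extension is the nonsplit sequence $0\to\bar\Lambda\to\Lambda\to\mathbb F_p\to0$, where $\bar\Lambda$ is the augmentation ideal. For every finite $\Lambda$-module $W$, the module $\Lambda\otimes W$ is free and hence injective. Multiplication by $e$ is, up to sign, the connecting map
$${\rm Ext}^s_\Lambda(\mathbb F_p,W)\to{\rm Ext}^{s+1}_\Lambda(\mathbb F_p,\bar\Lambda\otimes W),$$
and it is therefore an isomorphism for $s\ge1$. Thus $e^j$ is nonzero over $\Lambda$, and so it is nonzero over $\mathcal A$.

*Step 4: No differential hits $e^j$.* The group ${\rm Ext}^{s,t}_{\mathcal A}(\mathbb F_p,\mathbb F_p)$ vanishes unless $t\equiv c\pmod q$ for some $0\le c\le s$. Indeed, each generator of the May $E_1$-term has positive homological degree and internal degree congruent to $0$ or $1$ modulo $q$ [23, Section 3.2].

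A differential into $E^{j,j}$ starts in $E^{s,s+1}$ with $0\le s\le j-2$. All cells of $Y'^{\wedge j}$ have dimension congruent to $-j$ modulo $q$. Filtering by cells, we see that the source vanishes unless $s+1-j\equiv c\pmod q$ for some $0\le c\le s$. This would make $q$ divide $j-1-s+c$, an integer between $1$ and $j-1$. That is impossible, since $j-1<q$.

So $e^j$ is a nonzero permanent cycle that is not a boundary, and $\tau^{\wedge j}\ne0$. ∎

For example, $p=5$ shows that no dissipative solver for $\mathcal U$ with three or fewer evaluations exists when $m\ge32$.

### 3.3 Exponential and Fixed-time Stability

We now show that there is no further obstruction. The relation $(1-J)^{\nu+1}=0$ yields a vector field that vanishes only at the solution and can be deformed, without creating zeros, into a contracting field. The motion along this field is used to learn $A$, and the learned matrix is used to carry out the deformation.

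**Theorem 3.** *There is a dynamic with $\nu(n)+3$ evaluations that has, for every $F\in\mathcal U$, a GES and FxTS equilibrium whose output is the solution. The stability constants and the bound on the settling time do not depend on $F$.*

*Proof.* Write $\nu=\nu(n)$, $x^*=A^{-1}b$ and $e=x-x^*$. Once $F(x)$ is known, a product $Au=F(x+u)-F(x)$ costs one evaluation.

*Step 1: A representative of $J^{-1}$.* Expand
$$J^{-1}=\sum_{i\le\nu}(1-J)^i=\sum_l\epsilon_lJ^{i_l},\qquad\epsilon_l=\pm1,\quad i_l\le\nu.$$
Take $d>\nu m+1$, and choose disjoint oriented coordinate unit balls $D_l\subset S^{d-1}$. Let $\kappa:\mathbb R^{d-1}\to S^{d-1}$ be a smooth map of degree one that equals the base point outside the ball of radius $1/2$.

On $D_l$ put $\Psi_A(u)=\kappa(A_lu)$. Here $A_l$ applies $A$ to the first $i_l$ blocks of $m$ coordinates and multiplies the last coordinate by $\epsilon_l$. Send the rest of the sphere to the base point. This family represents $J^{-1}$. It is computed from $\nu$ products, whose arguments are the blocks of $u$ multiplied by a cutoff that equals one for $\|u\|\le1/2$ and vanishes near $\partial D_l$. Extend $\Psi_A$ and these arguments homogeneously to $\mathbb R^d$.

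The norm-preserving family $(e,w)\mapsto(Ae,\Psi_A(w))$ has index $1$. Add enough coordinates to $w$, on which $\Psi_A$ acts as the identity. Then there is a homotopy of norm-preserving, positively homogeneous maps with
$$H_0(A;e,w)=(Ae,\Psi_A(w)),\qquad H_1(A;e,w)=(e,w).$$
By approximation, we may take it to be Lipschitz in all variables on bounded sets.

*Step 2: A velocity that never stalls.* Put $a=F(x)=Ae$ and $r=\|(a,w)\|=\|(e,w)\|$, and suppose that $r>0$. Let $\mathcal B\subset\mathbb R^{m\times m}$ be the ball of radius $\sqrt m+1$ centered at zero. A matrix $\bar B\in\mathcal B$ will serve as an estimate of $A$.

Fix $\delta\in(0,1/4]$ so small that the nearest point $U\in U(n)$ to $\bar B$ is unique and smooth in $\bar B$ when ${\rm dist}(\bar B,U(n))<3\delta$. For such $\bar B$ define
$$\mu={\rm dist}(\bar B,U(n))+\frac{\|\Psi_A(w)-\Psi_U(w)\|}{r},\qquad s=\min\{2,\max\{0,4-2\mu/\delta\}\},$$
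$$v=\begin{cases}\big(a,(1-s)\Psi_A(w)+s\Psi_U(w)\big),&s\le1,\\ H_{s-1}(U;U^{-1}a,w),&s\ge1.\end{cases}$$
For all other $\bar B$, put $v=(a,\Psi_A(w))$. The vector $v=(v_x,v_w)$ is locally Lipschitz in all variables and homogeneous in $(a,w)$. Since $s>0$ implies $\mu<1/2$, we have
$$r/2\le\|v\|\le r.\tag{4}$$
If $\bar B$ is close to $A$, then $s=2$ and $v=(U^{-1}Ae,w)$. So there is $\delta'>0$ such that
$$\|\bar B-A\|\le\delta'\quad\Longrightarrow\quad\langle v,(e,w)\rangle\ge r^2/2.\tag{5}$$

*Step 3: A probing direction.* Let $\mathcal H$ be the compact manifold obtained from $\mathbb R^{m+d}\setminus\{0\}$ by identifying each vector with its double. For frozen $A$ and $\bar B$, the equation $(\dot a,\dot w)=-(Av_x,v_w)$ defines a Lipschitz flow on $\mathcal H$. By (4), this flow has no equilibria.

We claim that there is a smooth $h:\mathcal H\to\mathbb R^m$, with $\|h\|\le1$, whose values along every frozen forward trajectory $\eta(t)$ span $\mathbb R^m$.

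To see this, embed $\mathcal H$ in a Euclidean space. Let $d_0$ be the dimension of the set of tuples $(A,\bar B,\eta(0),g)$ with $g\in S^{m-1}$. Let $\mathcal Q$ be the space of $\mathbb R^m$-valued polynomials of degree at most $d_0$. For each tuple there is a rational $t>0$ such that $\eta(0),\eta(t),\dots,\eta(d_0t)$ are distinct. The conditions
$$\langle g,h(\eta(it))\rangle=0,\qquad0\le i\le d_0,$$
then define a subspace of $\mathcal Q$ of codimension $d_0+1$, which depends on the tuple in a locally Lipschitz way. The union of these subspaces, over all tuples and all such rational $t$, has Hausdorff dimension less than $\dim\mathcal Q$. Any $h$ outside this union works after rescaling.

*Step 4: The dynamic.* The state is $z=(x,w,C)$ with $C\in\mathbb R^{m\times m}$, and the output is $x$. For $r>0$, set $B=C/r$ and $\bar B=\Pi_{\mathcal B}B$, and evaluate $h$ at the class of $(a,w)$. With $\Gamma=2\sqrt m+3$, define
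$$(\dot x,\dot w)=-v,\qquad\dot C=\dot r\bar B-r(\bar B-A)hh^\top-\Gamma(C-r\bar B),\tag{6}$$
where $\dot r=-\langle(a,w),(Av_x,v_w)\rangle/r$. For $r=0$, put $(\dot x,\dot w,\dot C)=(0,0,-\Gamma C)$.

The system needs $F(x)$, the $\nu$ products for $\Psi_A(w)$, and the two products $A(rh)$ and $Av_x$. All query displacements, and all terms other than $-\Gamma C$, are $O(r)$. By Remark 1, (6) is a dynamic with $\nu+3$ evaluations. It has linear growth and is locally Lipschitz for $r>0$. Since $|\dot r|\le r$, no trajectory enters or leaves $\{r=0\}$. Hence solutions are unique and global.

*Step 5: Stability.* For $r>0$ we have
$$\dot B=-(\bar B-A)hh^\top-(\Gamma+\dot r/r)(B-\bar B).$$
Put $\Delta=\|B-\bar B\|$. Since $\|A\|=\sqrt m$, we have $\langle B-A,B-\bar B\rangle\ge\Delta$ and $\|\bar B-A\|\le2\sqrt m+1$. Therefore
$$\frac12\frac{d}{dt}\|B-A\|^2\le-\|(\bar B-A)h\|^2-\Delta.$$

Apply LaSalle's theorem on $\mathcal H\times\mathbb R^{m\times m}$. On a limit set we have $B=\bar B$ and $(B-A)h=0$, so $B$ is constant along each of its trajectories. Step 3 then gives $B=A$. Thus $\|B-A\|$ decreases to zero. By Dini's theorem, the convergence is uniform over $A$ and over all initial states with $\|B\|\le M_0$, for any fixed $M_0$.

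Since $\dot C=-\Gamma C+O(r)$, we can choose $M_0\ge1$ so that $\frac d{dt}\|C\|\le-\|C\|$ while $\|C\|\ge M_0r$. During that phase, the distance to $z^*=(x^*,0,0)$ is comparable to $\|C\|$ and decays exponentially.

Once $\|B\|\le M_0$, the matrix $B$ stays uniformly bounded, and (5) applies after a uniform time $T$. The quantity $r$ grows by at most $e^T$ during that time and satisfies $\dot r\le-r/2$ afterwards. Hence $z^*$ is GES, with constants independent of $F$.

Finally, $\|z-z^*\|=\|(a,w,C)\|$ is available without further evaluations. Lemma 3, applied with this quantity, gives the required dynamic. ∎

## 4 Constrained VI

Let $\mathcal E(L,\zeta)$ be the class of $L$-Lipschitz mappings on $K$ for which VI$(K,F)$ has a unique solution $x^*$ and
$$\zeta\|x-x^*\|\le\|F^{\rm nat}(x)\|\qquad\text{for all }x\in K.$$
For a Lipschitz mapping with a unique solution, the quasi-strong monotonicity assumption of [1] implies such a bound. The bound itself imposes no monotonicity.

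### 4.1 Lower Bound

A unitary affine mapping can have additional solutions on the boundary of $K$. We avoid them by placing the unitary matrix in a small ball around the solution.

**Theorem 4.** *Let $K\subseteq\mathbb R^m$ be closed and convex with nonempty interior, and let $0<\varepsilon<1$. Consider the smooth mappings in $\mathcal E(1+\varepsilon,1-\varepsilon)$ whose Jacobians have all singular values in $[1-\varepsilon,1+\varepsilon]$. If a dynamic with $k$ evaluations has, for each of these mappings, a GAS equilibrium whose output is the solution, then $k\ge\nu(n)$.*

*Proof.* Translate so that $0\in{\rm int}\,K$. Let $z_0$ be the equilibrium for $F(x)=x$, and let $x_1^0,\dots,x_k^0$ be the points queried there. Choose $\delta>0$ such that $K$ contains the closed ball of radius $3\delta$ centered at zero and every nonzero $x_i^0$ has norm greater than $\delta$.

For a sufficiently small $\delta'>0$, there is a smooth $\chi:[0,\infty)\to[0,1]$ with
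$$\chi=1\text{ on }[0,\delta'],\qquad\chi=0\text{ on }[\delta,\infty),\qquad|t\chi'(t)|\le\varepsilon/5.$$
For skew-Hermitian $S$ of operator norm at most $\pi$, and for $\|b\|\le\delta'$, put $A=e^S$ and
$$F_{S,b}(x)=e^{\chi(\|x\|)S}x-\chi(\|x\|)b.$$
Every $A\in U(n)$ arises in this way.

The Jacobian of $F_{S,b}$ differs from an orthogonal matrix by at most $(\pi+1)\varepsilon/5<\varepsilon$ in operator norm. By Hadamard's global inverse theorem, $F_{S,b}$ is a diffeomorphism with a $(1-\varepsilon)^{-1}$-Lipschitz inverse. Its zero is $A^{-1}b$. Also, $\|x-F_{S,b}(x)\|\le3\delta$ everywhere, so $F_{S,b}^{\rm nat}=F_{S,b}$ on $K$. Thus $F_{S,b}$ belongs to the class in the statement.

Define a field $f_{A,b}$ by answering the $i$-th query in (1) with $Ax_i-b$ if $x_i^0=0$, and with $x_i$ otherwise. At $z=z_0$ and $b=0$, the queries are $x_1^0,\dots,x_k^0$ for every $A$. By compactness, there are a neighborhood $W$ of $z_0$ and $\beta>0$ such that $f_{A,b}$ agrees on $W$ with the true field for $F_{S,b}$, for all $S$ and all $\|b\|\le\beta$.

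In particular, $z_0$ is an equilibrium for each $F_{S,0}$, so it is the GAS equilibrium. By Lemma 1(a) and continuous dependence, it is stable and attractive uniformly in $S$. Choose a closed ball $D$ centered at $z_0$ so small that all these trajectories from $D\cap Z$ stay in $W$. By uniqueness, the trajectories depend only on $A$. They depend continuously on $A$, because $S\mapsto e^S$ is a quotient map.

Lemma 2 now shows that the family (2) for $f_{A,0}$ has index $1$ on $D$. After decreasing $\beta$, the family (2) for $f_{A,b}$ has no zeros on $\partial D$. Each of its zeros in $D$ is the equilibrium for $F_{S,b}$ and has output $A^{-1}b$. By Lemma 4, $J^{-1}$ is $k$-local, and we conclude as in Theorem 1. ∎

### 4.2 Fixed-time Stability of a Larger Equilibrium Set

The obstruction disappears if the auxiliary vector is not required to return to one point. In the next dynamic, the motion of $y$ drives a search around $x$, and $x$ moves only toward points that are certified to be closer to the solution.

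**Theorem 5.** *Let $K\subseteq\mathbb R^m$ be closed and convex, and let $L,\zeta>0$ be given. There is a dynamic with four evaluations on $K\times K$ for which $\{x^*\}\times K$ is GES and FxTS for every $F\in\mathcal E(L,\zeta)$. The settling time is bounded in terms of $m$, $L$ and $\zeta$.*

*Proof.* We may assume that $\zeta\le1$. Write $G=F^{\rm nat}$, which is $\ell$-Lipschitz with $\ell=L+2$. Put $r=\|G(x)\|$ and $\theta=\zeta/(4\ell)$.

*Step 1: The search points.* The periodic Lipschitz function $\psi(u)={\rm dist}^2(u,\mathbb Z^m)$ is nonconstant on every segment of length one. By compactness, there are $\sigma,\kappa_0>0$ such that $\psi$ varies by at least $\sigma$ along every curve of length one whose unit tangent is $\kappa_0$-Lipschitz in arc length.

Let $\gamma:\mathbb R\to\mathbb R^m$ be a Lipschitz $\sigma$-periodic curve that passes within $\theta/(4\ell)$ of every point of norm at most $4/\zeta$. Let $\chi$ be a Lipschitz cutoff that equals one on $[3/4,5]$ and is supported in $[1/2,6]$. With $M_1=\max\{2,2\ell/(\theta\kappa_0)\}$, define
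$$c_j=\Pi_K\Big[x+\sum_{i\in j+2\mathbb Z}\chi(4^{-i}r)\,4^i\,\gamma\big(\psi(M_14^{-i}y)\big)\Big],\qquad j=0,1.$$
At most one term of each sum is nonzero, and $c_j-x=O(r)$.

*Step 2: The dynamic.* For $r>0$, let $\omega(v)=\max\{0,2-\|G(v)\|/(\theta r)\}$ and
$$\dot y=-\frac{r\,G(y)}{\max\{\|G(y)\|,\theta r\}},\qquad\dot x=\sum_{v\in(y,c_0,c_1)}\omega(v)(v-x).\tag{7}$$
For $r=0$, the right-hand side is zero. The system evaluates $F$ at $x,y,c_0,c_1$. It is locally Lipschitz for $r>0$, and both velocities lie in the tangent cone of $K$, so $K\times K$ is invariant.

If $\omega(v)>0$, the error bound gives $\|v-x^*\|\le2\theta r/\zeta\le\|x-x^*\|/2$. Writing $\bar\omega$ for the sum of the three weights, we get
$$\frac d{dt}\|x-x^*\|\le-\frac{\bar\omega}2\|x-x^*\|,\qquad\|\dot x\|\le2\bar\omega\|x-x^*\|.\tag{8}$$
Truncating each $v-x$ in (7) to length $2r/\zeta$ changes nothing for $F\in\mathcal E(L,\zeta)$. It makes the right-hand side $O(r)$ for arbitrary answers, as needed for continuity in Definition 1.

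*Step 3: Progress in unit time.* Consider a time interval of length one that starts with $r=r_0\in[4^i,4^{i+1}]$. We bound $\int\bar\omega\,dt$ from below by a positive constant.

Suppose that $\int\bar\omega\,dt\le\zeta\theta/(8\ell)$. By (8), the total movement of $x$ is at most $\theta r_0/(4\ell)$. Hence $|r-r_0|\le r_0/16$ and $\chi(4^{-i}r)=1$ throughout. Let $j\equiv i\pmod2$. We claim that $\|G(v)\|\le\theta r$ at some time, for $v=y$ or for $v=c_j$.

If this never happens for $y$, then $y$ moves with speed $r$ in the direction of $-G(y)$. The rescaled curve $M_14^{-i}y$ then has length at least one, and its unit tangent is Lipschitz with constant at most $2\ell/(\theta M_1)\le\kappa_0$. So the argument of $\gamma$ covers a full period. The initial distance from $x$ to $x^*$ is at most $4^{i+1}/\zeta$. Therefore, at some time, $\|c_j-x^*\|\le\theta r_0/(2\ell)$, which proves the claim.

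During a time $t$, the vector $G(v)$ changes by at most $\theta r_0/4+C_1tr_0$, where $C_1$ depends only on $m,L,\zeta$. Thus $\|G(v)\|\le\frac32\theta r$, and so $\omega(v)\ge1/2$, on a subinterval of some length $t_0=t_0(m,L,\zeta)>0$. In all cases,
$$\int\bar\omega\,dt\ge\min\{\zeta\theta/(8\ell),\,t_0/2\}.$$
By (8), the set $\{x^*\}\times K$ is GES. Lemma 3 with $s=r$ completes the proof. ∎

For $K=\mathbb R^m$, Theorem 5 applies to $\mathcal U$, so condition 2 of Definition 3 cannot be dropped from Theorem 1. For compact $K$, it shows that the equilibrium point in Theorem 4 cannot be replaced by a compact set of equilibria. The curve $\gamma$ searches exhaustively, so the theorem makes no claim of efficiency in high dimension.

## 5 Discussion

### 5.1 Alternative Assumptions

Theorem 1 does not assume that the systems for different $F$ share a compact convex invariant set. If they do, Brouwer's theorem gives an exact answer for the orthogonal class.

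**Proposition 2.** *Let $K=\mathbb R^m$, and consider $F(x)=Ax-b$ with $A$ orthogonal and $\|b\|\le1$. Among dynamics with a compact convex state space whose output converges to the solution for all such $F$ and all initial states, the least number of evaluations is $m$.*

*Proof.* Suppose that $k=m-1$, adding unused queries if necessary. Let $b$ be the last coordinate vector. For $X\in\mathbb R^{m\times k}$, let $E(X)$ be the matrix $(X^\top X)^{1/2}$ with a zero row appended. It is continuous in $X$ and has the same Gram matrix as $X$.

Successively choose radii $\rho_i$ with $\rho_i\ge1+\|x_i(z,a_1,\dots,a_{i-1})\|$ whenever $z\in Z$ and $\|a_l\|\le\rho_l$ for $l<i$. Let $X(z,a)$ be the matrix of queries. The map
$$(z,a)\mapsto\big(\Pi_Z[z+\Phi(z,a)],\ E(X(z,a))-b\mathbf 1^\top\big)$$
sends $Z\times\prod_i\{\|a_i\|\le\rho_i\}$ into itself, so it has a fixed point.

At that point, choose an orthogonal $A$ with $AX=E(X)$. The matrix $A'=(I-2bb^\top)A$ also satisfies $A'X=E(X)$, so both problems return the answers $a$. The vector $\Phi(z,a)$ is normal to $Z$ by the fixed-point equation, and it is tangent to $Z$ by invariance. Hence it is zero, and $z$ is an equilibrium for both problems. Their solutions are $A^\top b$ and $-A^\top b$, which is a contradiction.

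Conversely, query $m$ affinely independent points of a hyperplane that misses the unit ball. The numbers $\|F(x_i)\|=\|x_i-x^*\|$ determine $x^*$ in the ball, and they do so continuously. Extend this reconstruction by Tietze's theorem, and use $\dot z=x^*-z$ on the unit ball. ∎

The next example shows that negative eigenvalues alone do not cause the obstruction.

**Example 1.** Let $F(x)=Ax-b$ with $A$ symmetric and nonsingular. The dynamic
$$\dot x=F(x)-F(x+F(x))=-A^2(x-x^*)$$
uses two evaluations, and $x^*$ is GES whatever the signature of $A$. Here a product with $A^\top$ is also a product with $A$. Theorem 1 measures the cost of doing without the transpose when no such identity is available.

### 5.2 The Remaining Gap

On $\mathcal U$, one can recover $A$ from $n+1$ evaluations and then run the Jacobian-based dynamic of [1]. The least number of evaluations for a GAS equilibrium therefore lies between $\nu(n)$ and $\min\{\nu(n)+3,\,n+1\}$.

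We have not determined whether $\nu(n)$ grows linearly. By Theorems 1 and 3, a stable derivative-free dynamic for $\mathcal U$ with $o(m)$ evaluations exists if and only if $\nu(n)=o(n)$. This is now a question purely in stable homotopy theory.

## 6 Conclusion

No continuous autonomous derivative-free dynamic with a bounded number of evaluations makes the solution of every well-conditioned NMVI, in every dimension, the output of a globally asymptotically stable equilibrium. For unitary affine problems, the required number is given by the nilpotency of $1-J$, up to an additive $3$. If a continuum of equilibria is acceptable, four evaluations suffice under Lipschitz continuity, uniqueness and an error bound.

Besides the growth of $\nu(n)$, two problems remain open. One is a converse such as Theorem 3 for nonlinear mappings. The other is an explicit version of that dynamic, since our construction relies on the existence of a homotopy.

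## Appendix A: Proofs of Auxiliary Results

### A.1 Proof of Lemma 1

(a) Fix $\lambda_0$ and $\varepsilon\in(0,1)$. Let $D$ be a closed ball centered at $z_{\lambda_0}$, of radius at least one, that contains the given bounded set. Stability and compactness give $T>0$ such that $\phi_t^{\lambda_0}(D\cap Z)$ is within $\varepsilon/4$ of $z_{\lambda_0}$ for all $t\ge T$.

For $\lambda$ near $\lambda_0$, the set $\phi_t^\lambda(D\cap Z)$ is within $\varepsilon/2$ of $z_{\lambda_0}$ for $t\in[T,2T]$. By iteration, this holds for all $t\ge T$. Hence $\|z_\lambda-z_{\lambda_0}\|\le\varepsilon/2$, and these trajectories are within $\varepsilon$ of $z_\lambda$ after time $T$. Compactness of the parameter set gives uniformity.

(b) Regard $\lambda$ as a constant state, and let $O=\{(\lambda,z)\mid\|z\|<\rho+1\}$. Every trajectory lies in the open set $O$ at some time $t\ge1$. On a compact set of initial states, these times can be chosen bounded.

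Let $T_1$ be such a bound for ${\rm cl}(O)$. The set swept out by ${\rm cl}(O)$ during $[0,T_1]$ is compact, and it contains the whole future of every trajectory that meets $O$. Any ball containing its projection to $Z$ has the required property. ∎

### A.2 Proof of Lemma 2

Write $\bar z=\Pi_Zz$. For $0<t\le T$, let
$$g^t_\lambda(z)=z-\bar z-\frac{\phi_t^\lambda(\bar z)-\bar z}{\min\{t,1\}}.$$
This extends continuously to $g^0=g$.

The vector $z-\bar z$ is normal to $Z$ at $\bar z$. The subtracted vector is tangent to $Z$ at $\bar z$, and this remains true at $t=0$. So $g_\lambda^t(z)=0$ forces both vectors to vanish. Then $z\in Z$, and $z$ is an equilibrium if $t=0$ and a fixed point of $\phi_t^\lambda$ if $t>0$. In particular, there are no zeros on $\partial D$.

Finally, $g_\lambda^T(z)=z-\phi_T^\lambda(\bar z)$, and $\phi_T^\lambda(\bar z)\in{\rm int}\,D$. Moving this point linearly to the center of $D$ shows that the index is $1$. ∎

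### A.3 Proof of Lemma 3

Near $M$, the scaled field is $O({\rm dist}^{1/2}(z,M))$, so it is continuous. Outside $M$, its trajectories are unique and are reparametrizations of the original ones. They are traversed at least twice as fast, so the exponential estimate persists.

An original trajectory spends a time of at most $\beta_2^{-1}\ln(2\beta_1)$ with ${\rm dist}(z,M)\in[2^i,2^{i+1}]$. In that range, the scaling factor is at least $(2c)^{-1/2}2^{|i|/2}$. The whole trajectory is therefore traversed in a time of at most
$$\beta_2^{-1}\ln(2\beta_1)\sqrt{2c}\,\sum_{i\in\mathbb Z}2^{-|i|/2}<\infty.$$
It has finite length, so it ends at a point of $M$.

No solution can leave $M$. Indeed, on an interval outside $M$ we have ${\rm dist}(z(t),M)\le\beta_1{\rm dist}(z(t'),M)$ for $t'<t$, and the right-hand side tends to zero as $t'$ decreases to the exit time. This gives forward uniqueness and completes the proof. ∎
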